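\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bU}{\mathbf U}
\newcommand{\hD}{\widehat D_{N,M}}
\newcommand{\hC}{\widehat C}
\allowdisplaybreaks

\begin{document}

\title[Sharp limits on the number of projections]
{Sharp limits on the number of projections in a functional two--sample test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fremdt, Horv\'ath, Kokoszka and Steinebach compare two mean functions by projecting on $d$ estimated principal components. Under third moments, they obtain a normal limit when $d$ grows slowly with the sample size $N$. We find how fast $d$ can grow for samples of proportional sizes. If the eigenvalue spacings are of order $j^{-\alpha-1}$, with $\alpha>1$, and $d\to\infty$, $d=o(N)$, then the limit holds for all populations with finite third moments if and only if
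\[
d=O\bigl(N^{2/(6\alpha+1)}\bigr).
\]
For eigenvalues of order $e^{-\alpha j}$, the exact condition is $d\le(\log N)/(3\alpha)+O(1)$. Beyond these limits, we construct fixed populations, with the prescribed spectrum and equal covariances, for which the size of the test tends to one along a subsequence. If the spacings are unrestricted, this can happen for bounded observations, however slowly $d$ grows. We also find the thresholds for every moment order between two and four. The positive results rest on a dimension--free inequality for quadratic forms in the sample mean and the sample covariance operator.
\end{abstract}

\maketitle

\section{\bf Introduction}

Inference for curves is commonly based on their scores with respect to the first $d$ estimated functional principal components (FPC's). The theory for fixed $d$ is well developed, see \cite{HK}. Fremdt, Horv\'ath, Kokoszka and Steinebach \cite{FHKS} let $d$ increase with the sample size, so that conclusions depend less on its choice. They assume only three moments of the norm of a curve, and nothing about the dependence between its scores. In return, $d$ must grow slowly and the eigenvalues must be well separated. This paper determines how much of this is necessary for their two--sample test. We outline the results first and then relate them to earlier work.

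Consider samples $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ in $L^2[0,1]$, with sample covariance operators $\hC_X$ and $\hC_Y$ (the divisors are $N$ and $M$). Let $\hat\kappa_1\ge\hat\kappa_2\ge\dots$ and $\hat u_1,\hat u_2,\dots$ be the eigenvalues and eigenfunctions of $\hC=\hC_X+(N/M)\hC_Y$. The statistic is
\[
\hD=\sum_{j=1}^d N\la\bar X_N-\bar Y_M,\hat u_j\ra^2/\hat\kappa_j ,
\]
where ties are broken arbitrarily and terms with $\hat\kappa_j=0$ are omitted. Theorem 4.1 of \cite{FHKS} gives conditions under which, for equal means,
\begin{equation}\label{limit}
(2d)^{-1/2}(\hD-d)\;\stackrel{\mathcal D}{\to}\;N(0,1).
\end{equation}
In the same model, and among sequences $d\to\infty$ with $d=o(N)$, we find the exact range in which \eqref{limit} holds for all populations with a given polynomial or exponential spectrum:
\[
\begin{array}{lll}
\text{eigenvalues}&\text{required in \cite{FHKS}}&\text{exact range}\\[3pt]
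\kappa_j-\kappa_{j+1}\asymp j^{-\alpha-1}\quad& d=o(N^{1/(8\alpha+6)})& d=O(N^{2/(6\alpha+1)})\\[3pt]
\kappa_j\asymp e^{-\alpha j}& d\le\frac{1+o(1)}{8\alpha}\log N\quad& d\le\frac1{3\alpha}\log N+O(1).
\end{array}
\]
For the spectrum of the Brownian motion, the exponent $1/22$ improves to $2/13$ and no further.

In the polynomial case the obstruction is a selection effect. For skewed data, the sample variance in a direction is correlated with the sample mean in that direction. When many directions have almost equal variances, the leading empirical FPC's therefore favor those in which the two means happen to be far apart. If many more than $d^{1/2}$ directions compete for the last places, the bias can exceed the standard deviation of $\hD$. Even a well separated spectrum does not prevent this, because the separation may be due to curves too rare to appear in the sample.

We know of no earlier necessary condition for \eqref{limit} in this model. The proof in \cite{FHKS} estimates every eigenfunction separately. Much sharper bounds of that type were later obtained by Jirak \cite{J} and Jirak and Wahl \cite{JW}. Their statistical applications assume uniformly bounded moments of the standardized scores, which are not available here. For normal data, L\"auter \cite{L} obtained exact tests on directions chosen from the total scatter matrix. Pan and Zhou \cite{PZ} proved a normal limit for the untruncated Hotelling statistic when the data matrix has independent, identically distributed entries. In that model, Li, Pan and Zhou \cite{LPZ} recently found a sharp tail condition and showed that asymmetric heavy tails bias the statistic. Theirs is the closest lower bound, but it involves no selection of components. Cheng \cite{C} gives dimension--free approximations for functions of a sample covariance operator, assuming independent sub--Gaussian coordinates or convex concentration.

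Section \ref{s:approx} states the inequality behind our positive results. Section \ref{s:two} applies it to the two--sample test, and Section \ref{s:lower} gives the matching lower bounds. The proofs are in three appendices.

\section{\bf Approximation of quadratic forms}\label{s:approx}

We write $\|\cdot\|$ for the norm of a function or an operator, and $\|\cdot\|_r$ for the Schatten norm. Thus $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

We first replace the cut after the $d$th eigenvalue by a smooth cut of width $\delta$ at a level $\tau$. Fix a nondecreasing $C^\infty$ function $\chi$ which is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $\tau\ge2\delta>0$ put
\begin{equation}\label{filter}
\varphi(x)=\chi((x-\tau)/\delta),\qquad f(x)=\varphi(x)/x,\qquad f(0)=0.
\end{equation}

\begin{assumption}\label{a:U}
$U_1,\dots,U_n$ are independent, mean zero random elements of $L^2$. The function $v$ and the operator $B\ge0$ are nonrandom. For some $\beta\ge1$,
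\[
\|U_i\|^2\le4\delta,\qquad \sum_iE\|U_i\|^4\le\beta\delta^2,\qquad \tr B\le\beta\delta,\qquad\|v\|^2\le\beta\delta .
\]
\end{assumption}

In the application, $v$ and $B$ collect the large observations. Set
\[
S=v+\sum_iU_i,\qquad A=B+\sum_iU_i\otimes U_i,\qquad C=\sum_iE\,U_i\otimes U_i .
\]

\begin{theorem}\label{t:approx}
If Assumption \ref{a:U} holds, then
\[
E\Bigl|\la S,f(A)S\ra-\tr\varphi(A)-\sum_{i\ne k}\la U_i,f(C)U_k\ra\Bigr|\le K\beta,
\]
where $K$ depends only on $\chi$.
\end{theorem}

The bound involves neither the spectrum of $C$ nor the ratio $\tau/\delta$. The second point matters because we need cuts which are much narrower than their level.

\section{\bf Two--sample problem}\label{s:two}

We work under the null hypothesis. The setting of \cite{FHKS} corresponds to $p=3$.

\begin{assumption}\label{a:model}
$X_i=\mu+Z_i$ and $Y_i=\mu+Q_i$, where $\{Z_i\}$ and $\{Q_i\}$ are independent sequences. Each consists of independent, identically distributed, mean zero elements of $L^2$, whose law does not depend on $N$.
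\end{assumption}

\begin{assumption}\label{a:mom}
$E\|Z_1\|^p+E\|Q_1\|^p<\infty$, where $2<p<4$.
\end{assumption}

\begin{assumption}\label{a:size}
$N/M=\lambda+O(N^{-1/4})$ with $0<\lambda<\infty$, and $d=d(N)\to\infty$.
\end{assumption}

Let $C_X$ and $C_Y$ be the population covariance operators. Denote by $\kappa_1\ge\kappa_2\ge\dots$ the eigenvalues of $C_P=C_X+\lambda C_Y$, and by $\kappa_{j,N}$ those of $C_N=C_X+(N/M)C_Y$. The min--max principle gives, uniformly in $j$,
\begin{equation}\label{rel}
\kappa_{j,N}=\kappa_j(1+O(N^{-1/4})).
\end{equation}
We measure the spread of the $h$ eigenvalues on either side of the cut by
\[
\Psi_N(h)=\min\Bigl\{\sum_{j=0}^h(\kappa_{d+j,N}-\kappa_{d+h,N})^{p/2},\ \sum_{j=0}^h(\kappa_{d+1-h,N}-\kappa_{d+1-j,N})^{p/2}\Bigr\}.
\]

\begin{assumption}\label{a:gap}
$\displaystyle\liminf_{N\to\infty}N^{p/2-1}\Psi_N(\lceil\varepsilon d^{1/2}\rceil)>0$ for every $\varepsilon>0$.
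\end{assumption}

\begin{theorem}\label{t:clt}
If Assumptions \ref{a:model}--\ref{a:gap} hold, then so does \eqref{limit}.
\end{theorem}

Multiple eigenvalues are allowed, even at the cut. Theorem \ref{t:clt} contains Theorem 4.1 of \cite{FHKS}. Indeed, since $\kappa_d=O(1/d)$, the spacing condition in Assumption 4.6 of that paper forces $N^{1/4}(\kappa_d-\kappa_{d+1})\to\infty$. For $p=3$ this gives $\Psi_N\ge N^{-3/8}$ for large $N$, while we need only the order $N^{-1/2}$.

We now consider the two standard types of decay. For $\kappa_j\downarrow0$, these are
\begin{align}
\kappa_j-\kappa_{j+1}&\asymp j^{-\alpha-1}\quad\text{with some }\alpha>1,\label{poly}\\
\kappa_j&\asymp e^{-\alpha j}\qquad\text{with some }\alpha>0.\label{expo}
\end{align}

\begin{corollary}\label{c:rates}
Let Assumptions \ref{a:model}--\ref{a:size} hold. Under \eqref{poly}, relation \eqref{limit} holds if
\begin{equation}\label{dpoly}
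d=O(N^\theta),\qquad\theta=\frac{2(p-2)}{2\alpha p+p-2}.
\end{equation}
Under \eqref{expo}, it holds if
\begin{equation}\label{dexpo}
d\le\frac{p-2}{\alpha p}\log N+O(1).
\end{equation}
\end{corollary}

\section{\bf Lower bounds}\label{s:lower}

We say that the test \emph{breaks down} if $(2d)^{-1/2}(\hD-d)\to\infty$ in probability along a subsequence. The probability of a false rejection then has upper limit one, at every nominal level. In all our examples $Q_1$ is distributed as $-Z_1$, so the two covariance operators are equal.

\begin{theorem}\label{t:sharp}
Let $2<p<4$, let Assumption \ref{a:size} hold, and let $d=o(N)$. Suppose that $\kappa_j\downarrow0$ and that either
\begin{itemize}
\item[(a)] \eqref{poly} holds and \eqref{dpoly} fails, or
\item[(b)] \eqref{expo} holds and \eqref{dexpo} fails.
\end{itemize}
Then there are populations satisfying Assumptions \ref{a:model} and \ref{a:mom} for which $C_P$ has the eigenvalues $\kappa_j$ and the test breaks down.
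\end{theorem}

The next result shows that boundedness of the data, the order of the eigenvalues and slow growth of $d$ cannot together replace a condition on the spacings.

\begin{theorem}\label{t:bounded}
Let $\alpha>1$, let Assumption \ref{a:size} hold, and let $d=o(N)$. There are populations satisfying Assumption \ref{a:model}, with bounded $\|Z_1\|$ and $\|Q_1\|$, for which
\[
\kappa_1>\kappa_2>\dots,\qquad j^{\alpha}\kappa_j\to1,
\]
and the test breaks down.
\end{theorem}

These are worst--case statements, and the populations depend on the sequence $d(N)$. A particular law may allow a larger $d$. We do not determine the thresholds for $p\ge4$, and we do not claim that Assumption \ref{a:gap} is necessary for every irregular spectrum.

\appendix

\section{\bf Proof of Theorem \ref{t:approx}}

We use resolvents and delete observations one at a time. This technique comes from random matrix theory, see \cite{BEKYY,PZ}. Since no concentration of quadratic forms is available, we bound all remainders pathwise.

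By scaling, we may take $\delta=1$. Extend the inner product bilinearly to complex functions. For $z=x+\mathrm iy$ with $y\neq0$, put
\[
R=(A-z)^{-1},\qquad R_0=(C-z)^{-1},\qquad\rho=1+|z|/|y|.
\]
In this appendix, $F\lesssim G$ and $F=O(G)$ both mean that $|F|\le K(1+1/|y|)^KG$ with an absolute constant $K$. Define
\[
a_{ik}=a_{ki}=\la U_i,RU_k\ra,\quad u_i=\frac{\|U_i\|^2}{|y|},\quad\gamma=\sum_iu_i^2,\quad g_i=\sum_k|a_{ik}|u_k .
\]
Let $\bU$ map the $i$th unit vector of $\mathbb C^n$ to $U_i$. Then $\bU\bU^*\le A$, and $t/|t-z|\le\rho$ for $t\ge0$. Hence
\begin{equation}\label{op}
\|(a_{ik})\|\le\rho,\qquad\|\bU^*R\|^2=\|R\bU\|^2\le\rho/|y|.
\end{equation}
We thus have
\begin{equation}\label{row}
u_i\lesssim1,\qquad|a_{ik}|^2\le u_iu_k,\qquad\sum_k|a_{ik}|^2\le\rho u_i,
\end{equation}
and consequently
\begin{equation}\label{sums}
\sum_{i,k}|a_{ik}|^3\le\sum_{i,k}u_i|a_{ik}|^2\le\rho\gamma,\qquad
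\sum_{i,k}u_iu_k|a_{ik}|^2\le\gamma^2,\qquad g_i^2\le\rho\gamma u_i .
\end{equation}
Also $E\gamma\le\beta/y^2$ and $\operatorname{var}\gamma\lesssim E\gamma$, so
\begin{equation}\label{gam}
E(\gamma+\gamma^2)\lesssim\beta^2/y^2.
\end{equation}

For a function $F$ of $U_1,\dots,U_n$, let $F^J$ be its value when the $U_j$, $j\in J$, are replaced by $0$. Put $\nabla_jF=F^{\{j\}}-F$. With $a_J=(a_{st})_{s,t\in J}$, the Woodbury identity gives
\begin{equation}\label{wood}
\begin{split}
\la U_i,R^JU_k\ra&=a_{ik}+\sum_{s,t\in J}a_{is}[(1-a_J)^{-1}]_{st}a_{tk},\\
(1-a_J)^{-1}&=1+(\la U_s,R^JU_t\ra)_{s,t\in J}.
\end{split}
\end{equation}
The second line shows that $1/\det(1-a_J)\lesssim1$ for $|J|\le4$.

A \emph{walk} is a sequence of indices $s_0,\dots,s_m$, with repetitions allowed. Its \emph{weight} is $a_{s_0s_1}\cdots a_{s_{m-1}s_m}$, and its \emph{interior} is $\{s_1,\dots,s_{m-1}\}$.

\begin{lemma}\label{l:walk}
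Let $I\subset J$ and $|J|\le4$. Then
\[
\sum_{I'\subset I}(-1)^{|I'|}\la U_i,R^{J\setminus I'}U_k\ra\lesssim\max|\text{\rm weight}|.
\]
The maximum is over walks from $i$ to $k$, of length at most an absolute constant, whose interior contains $I$ and is contained in $J$.
\end{lemma}

\begin{proof}
By \eqref{wood}, the left side is a rational function of the $a_{st}$. Regard these as indeterminates. By inclusion and exclusion, its power series is the sum of the weights of all walks with an interior as described. Multiply by the product of the determinants $\det(1-a_{J\setminus I'})$. The result is a polynomial, each of whose monomials is divisible by one of these weights. Up to relabeling, only finitely many polynomials occur. The claim follows because the $a_{st}$ and the reciprocals of the determinants are $\lesssim1$.
\end{proof}

\begin{lemma}\label{l:orth}
Let $|I|=|J|$. Suppose that $F$ and $G$ are bounded, $F$ is linear in each $U_i$, $i\in I$, and $G$ is linear in each $U_j$, $j\in J$. Then
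\[
E\,F\overline G=E\Bigl[\Bigl(\prod_{j\in J\setminus I}\nabla_j\Bigr)F\cdot\overline{\Bigl(\prod_{i\in I\setminus J}\nabla_i\Bigr)G}\Bigr].
\]
\end{lemma}

\begin{proof}
For $j\in J\setminus I$, integrating over $U_j$ gives $E\,F^{\{j\}}\overline G=0$. So $F$ may be replaced by $-\nabla_jF$, which is still linear in each $U_i$, $i\in I$. Repeat this for all such $j$, and then do the same with $G$.
\end{proof}

We combine Lemma \ref{l:orth} with the elementary inequality
\begin{equation}\label{am}
\sum_{i\ne j}|x_{ij}x_{ji}|\le\sum_{i\ne j}\frac{u_i}{u_j}|x_{ij}|^2 .
\end{equation}
In our uses of it, indices with $U_j=0$ contribute nothing on the left and are omitted.

\begin{lemma}\label{l:quad}
$E\bigl|\sum_{i\ne k}\la U_i,(R-R_0)U_k\ra\bigr|\lesssim\beta\rho/|y|$.
\end{lemma}

\begin{proof}
Let $w_i=(1-a_{ii})^{-1}$ and $q_i=w_i-1$, so that $w_i\lesssim1$ and $q_i\lesssim u_i$. For $i\ne k$, \eqref{wood} yields
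\begin{align*}
b_{ik}&:=\la U_i,R^{\{i,k\}}U_k\ra=w_iw_ka_{ik}+O(|a_{ik}|^3),\\
e_{ik}&:=\la U_i,(R^{\{i,k\}}-R^{\{i\}})U_k\ra=w_ia_{ik}q_k+O(|a_{ik}|^3).
\end{align*}
Hence $a_{ik}=b_{ik}-e_{ik}-e_{ki}+q_ia_{ik}q_k+O(|a_{ik}|^3)$. The off--diagonal part $H$ of $(a_{ik})$ has norm at most $2\rho$. With $e_i=\sum_{k\ne i}e_{ik}$ and $F_{ik}=b_{ik}-\la U_i,R_0U_k\ra$, we obtain
\[
\sum_{i\ne k}\la U_i,(R-R_0)U_k\ra=\sum_{i\ne k}F_{ik}-2\sum_ie_i+O(\rho\gamma).
\]
It suffices to show that both sums on the right have second moment $\lesssim\rho^2\beta^2/y^2$.

\smallskip
\emph{The sum of the $e_i$.} Since $e_i$ is linear in $U_i$, Lemma \ref{l:orth} gives
\[
E\Bigl|\sum_ie_i\Bigr|^2\le E\sum_i|e_i|^2+E\sum_{i\ne j}|\nabla_je_i||\nabla_ie_j|.
\]
We have $e_i=w_i(Hq)_i+O(\sum_k|a_{ik}|^3)$, so $\sum_i|e_i|^2\lesssim\rho^2(\gamma+\gamma^2)$. Next,
\[
\nabla_je_i=-e_{ij}+\sum_{k\ne i,j}\nabla_je_{ik}.
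\]
By Lemma \ref{l:walk}, $\nabla_je_{ik}$ is controlled by walks from $i$ to $k$ on $\{i,j,k\}$ with both $j$ and $k$ in the interior. After its first arrival at $k$, such a walk has a nonempty closed part, whose weight is $\lesssim u_k$. If $j$ is visited before that arrival, the initial part contains the factor $a_{ij}a_{jk}$ or $a_{ij}^2a_{ik}$. Otherwise the initial part contains $a_{ik}$, and the closed part contains $a_{jk}^2$, $a_{jk}a_{ij}a_{ik}$ or $a_{ij}^2a_{ik}^2$. Since $a_{ik}^2\lesssim u_k$, in all cases
\[
\nabla_je_{ik}\lesssim|a_{ij}a_{jk}|u_k+|a_{ij}^2a_{ik}|u_k+|a_{ik}a_{jk}^2| .
\]
Summing over $k$,
\[
\nabla_je_i\lesssim|a_{ij}|(u_j+g_j+|a_{ij}|g_i)+\sum_k|a_{ik}a_{jk}^2|.
\]
The Cauchy--Schwarz inequality, \eqref{row} and \eqref{sums} now give
\[
|\nabla_je_i|^2\lesssim u_j\Bigl\{(1+\rho\gamma)|a_{ij}|^2+\rho\sum_k|a_{ik}a_{jk}|^2\Bigr\}.
\]
By \eqref{am}, \eqref{row} and \eqref{sums}, it follows that $\sum_{i\ne j}|\nabla_je_i||\nabla_ie_j|\lesssim\rho^2(\gamma+\gamma^2)$. The required bound follows from \eqref{gam}.

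\smallskip
\emph{The sum of the $F_{ik}$.} The variable $F_{ik}=F_{ki}$ is linear in $U_i$ and in $U_k$. By Lemma \ref{l:orth}, the second moment is at most a constant times $E(\Sigma_1+\Sigma_2+\Sigma_3)$, where
\[
\Sigma_1=\sum|F_{ik}|^2,\qquad\Sigma_2=\sum|\nabla_lb_{ik}||\nabla_kb_{il}|,\qquad\Sigma_3=\sum|\nabla_j\nabla_lb_{ik}|^2,
\]
and the sums run over distinct indices.

For $\Sigma_1$, note that $b_{ik}-a_{ik}\lesssim|a_{ik}|(u_i+u_k)$. Thus $\Sigma_1\lesssim\rho\gamma+\|\bU^*(R-R_0)\bU\|_2^2$. Put $D=\bU\bU^*-C$, $R_1=(\bU\bU^*-z)^{-1}$ and $s=\|D\|_2/|y|$. Then
\[
R-R_0=-RBR_1-R_1DR_0,\qquad\|R_0\bU\|^2=\|R_0(C+D)R_0^*\|\le(\rho+s)/|y|.
\]
Since \eqref{op} also holds for $R_1$, we get
\[
\Sigma_1\lesssim\rho\gamma+\rho^2\beta^2/y^2+\rho^2(s^2+s^4).
\]
The operator $D$ is a sum of independent, mean zero Hilbert--Schmidt operators. Expanding its norm gives $Es^2\le E\gamma$ and $Es^4\lesssim(E\gamma)^2+E\gamma$. So $E\Sigma_1\lesssim\rho^2\beta^2/y^2$.

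For $\Sigma_2$, consider a walk from $i$ to $k$ on $\{i,k,l\}$ which visits $l$. It uses both edges $il$ and $lk$, or else it uses one of them twice and also the edge $ik$. Therefore
\[
\nabla_lb_{ik}\lesssim|a_{il}a_{lk}|+u_l^{1/2}|a_{ik}|(|a_{il}|+|a_{kl}|).
\]
Applying \eqref{am} for each $i$, and then \eqref{row} and \eqref{sums},
\[
\Sigma_2\le\sum\frac{u_k}{u_l}|\nabla_lb_{ik}|^2\lesssim\rho\sum_{k,l}u_k|a_{lk}|^2+\rho\sum_{i,k}u_k|a_{ik}|^2\lesssim\rho^2\gamma .
\]

For $\Sigma_3$, take a walk from $i$ to $k$ on $\{i,j,k,l\}$ which visits $j$ and $l$, and extract from it a simple path from $i$ to $k$. If this path is a single edge, extend it by an edge of the walk joining $\{i,k\}$ to $\{j,l\}$. We now have a path on four or three vertices. In the second case, the remaining vertex is entered and left by two further steps. Hence, for some ordering $s_1,\dots,s_4$ of the four indices, the weight is
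\[
\lesssim|a_{s_1s_2}a_{s_2s_3}a_{s_3s_4}|+|a_{s_1s_2}a_{s_2s_3}|u_{s_4}.
\]
By \eqref{row} and \eqref{sums}, the squares of either term sum to at most $\rho^2\gamma^2$. Thus $\Sigma_3\lesssim\rho^2\gamma^2$, and \eqref{gam} completes the proof.
\end{proof}

\begin{lemma}\label{l:lin}
$E\bigl|\sum_i\la v,RU_i\ra\bigr|\lesssim\beta\rho/|y|+(\beta\rho/|y|)^{1/2}$.
\end{lemma}

\begin{proof}
Let $c_i=\la v,RU_i\ra$. By \eqref{op}, $|c|^2:=\sum_i|c_i|^2\le\beta\rho/|y|$. The variable $G_i=\la v,R^{\{i\}}U_i\ra=w_ic_i$ is linear in $U_i$, and $\sum_i(G_i-c_i)\lesssim|c|\gamma^{1/2}$. The Woodbury identity gives $\nabla_jG_i\lesssim|c_ja_{ij}|+|c_ia_{ij}^2|$. Therefore
\[
\sum_{i\ne j}|\nabla_jG_i||\nabla_iG_j|\lesssim\Bigl(\sum_i|c_i|u_i\Bigr)^2+\sum_{i,j}|c_i|^2|a_{ij}|^3\lesssim|c|^2\rho\gamma.
\]
By Lemma \ref{l:orth}, $E|\sum_ic_i|^2\lesssim(\beta\rho/|y|)(1+\rho\beta/y^2)$, which implies the claim.
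\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:approx}]
Since $\tr\varphi(A)=\tr Af(A)$, the expression to be bounded equals
\[
\sum_{i\ne k}\la U_i,(f(A)-f(C))U_k\ra+2\sum_i\la v,f(A)U_i\ra+\la v,f(A)v\ra-\tr Bf(A).
\]
As $0\le f\le1$, each of the last two terms is at most $\beta$ in absolute value.

Let $\ell=\ell(x)=(1+(x-\tau)^2)^{1/2}$. Then $|f^{(m)}(x)|\le K_m(\tau+\ell)^{-1}\ell^{-m}$ for all $m$, uniformly in $\tau\ge2$. We use the Helffer--Sj\"ostrand formula \cite[Section 2.2]{D}. Let $\psi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, and let
\[
\tilde f(z)=\psi(y/\ell)\sum_{m=0}^Lf^{(m)}(x)(\mathrm iy)^m/m!,\qquad L\ge1.
\]
The formula states that $f(T)=\pi^{-1}\iint\bar\partial\tilde f(z)(T-z)^{-1}dx\,dy$ for every self--adjoint $T$. Differentiation shows that
\[
|\bar\partial\tilde f(z)|\le K_L'(\tau+\ell)^{-1}\ell^{-L-1}|y|^L\,I\{|y|\le2\ell\}.
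\]
For $|y|\le2\ell$ we have $\rho\le6(\tau+\ell)/|y|$. Choose $L$ large enough to absorb the negative powers of $|y|$ in Lemmas \ref{l:quad} and \ref{l:lin}. Integration over $y$ then bounds the expected absolute values of the first two terms by a constant times
\[
\int_{-\infty}^\infty(\beta\ell^{-2}+\beta^{1/2}\ell^{-3/2})\,dx\le K\beta.\qedhere
\]
\end{proof}

\section{\bf Proofs of the results of Section \ref{s:two}}

From now on $r=p/2\in(1,2)$, and $O(\cdot)$ has its usual meaning. Let $n=N+M$, and let $V_1,\dots,V_n$ be the functions $N^{-1/2}Z_i$ followed by the functions $-N^{1/2}M^{-1}Q_i$. Let $S_1$ and $S_2$ be their sums over the two samples. Then
\begin{equation}\label{rep}
\begin{split}
S&:=S_1+S_2=N^{1/2}(\bar X_N-\bar Y_M),\qquad C_N=\sum_iE\,V_i\otimes V_i,\\
\hC&=\sum_iV_i\otimes V_i-N^{-1}S_1\otimes S_1-M^{-1}S_2\otimes S_2 .
\end{split}
\end{equation}

We use three known results. The first is the Lidskii--Mirsky inequality. For $s\ge1$, the $\ell^s$ distance between the ordered eigenvalues of nonnegative compact operators $T$ and $T'$ is at most $\|T-T'\|_s$. See \cite{B} for matrices; the general case follows by approximation.

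The second is the Marcinkiewicz--Zygmund law \cite{dA}. In a Banach space of type $r$, a sum of $N$ independent copies of a mean zero element with a finite $r$th moment is $o(N^{1/r})$ almost surely. The Schatten class of order $r$ has type $r$, see \cite{TJ}. Hence
\begin{equation}\label{mz}
\|\hC-C_N\|_r^r=o_P(N^{1-r}).
\end{equation}

The third is Proposition 3.2 of de Jong \cite{dJ}, in the following special case. Let $\eta_i$ be independent, bounded and of mean zero, and put $W_{ik}=\la\eta_i,\eta_k\ra$ and $W=\sum_{i\ne k}W_{ik}$. Then $W/(\operatorname{var}W)^{1/2}$ is asymptotically standard normal if the three sums over distinct indices
\begin{equation}\label{dj}
\sum EW_{ik}^4,\qquad\sum EW_{ij}^2W_{ik}^2,\qquad\sum|EW_{ij}W_{jk}W_{kl}W_{li}|
\end{equation}
are $o((\operatorname{var}W)^2)$.

\begin{proof}[\bf Proof of Theorem \ref{t:clt}]
In this proof we write $\kappa_j$ for $\kappa_{j,N}$. Fix $\varepsilon>0$ and let $h=\lceil\varepsilon d^{1/2}\rceil$. Choose $c>0$ such that $\Psi_N(h)\ge cN^{1-r}$ for large $N$, and define $\delta$ by
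\[
(h+1)(8\delta)^r=cN^{1-r}.
\]
Then $8\delta\le\kappa_d-\kappa_{d+h}$. Since $\kappa_d=O(1/d)$, we have $d^{r-1/2}=O(N^{r-1})$, and so
\begin{equation}\label{scales}
d\delta=O(1),\qquad d=o(N),\qquad N\delta\to\infty,\qquad N^{1-r}\delta^{-r}\asymp h.
\end{equation}

\emph{Smoothing the cut.} Let $\tau_-=\kappa_{d+h}+2\delta$ and $\tau_+=\kappa_{d+1-h}-2\delta$, so that $2\delta\le\tau_-\le\tau_+$. Let $f_\pm$ be the corresponding functions in \eqref{filter}. If $\hat\kappa_d<\tau_-+\delta$, then
\[
0\le\kappa_{d+j}-\kappa_{d+h}\le|\kappa_{d+j}-\hat\kappa_{d+j}|+3\delta,\qquad0\le j\le h.
\]
Minkowski's inequality then gives $\|\hC-C_N\|_r\ge5\delta(h+1)^{1/r}$. By \eqref{mz}, the probability of this tends to zero. The second sum in $\Psi_N$ excludes $\hat\kappa_{d+1}>\tau_+-\delta$ in the same way. So, with probability tending to one,
\begin{equation}\label{sand}
\la S,f_+(\hC)S\ra\le\hD\le\la S,f_-(\hC)S\ra .
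\end{equation}

Let $\tau$ be either level, with functions $\varphi$ and $f$. Call a random operator $T\ge0$ \emph{close} if its $j$th eigenvalue is within $\delta$ of $\kappa_j$ for all but $o_P(h)$ indices $j$. Apart from these indices, $\varphi$ is $1$ at the $j$th eigenvalue if $j\le d+1-h$, and $0$ if $j\ge d+h$. Hence a close operator satisfies, with probability tending to one,
\begin{equation}\label{count}
|\tr\varphi(T)-d|\le2h,\qquad|\tr\varphi(T)^2-d|\le2h.
\end{equation}

\emph{Removing large observations.} Dominated convergence and \eqref{scales} give
\[
\beta_0:=\sum_iE\min\{\|V_i\|^2/\delta,\ \|V_i\|^4/\delta^2\}=o(N^{1-r}\delta^{-r})=o(h).
\]
Choose $\beta\ge1$ with $\beta_0=o(\beta)$ and $\beta=o(h)$. Call $i$ large if $\|V_i\|^2>\delta$, and small otherwise. Let $m_i=E(V_i\mid i\text{ small})$, which is constant within each sample. Uniformly in $i$,
\[
P(i\text{ large})=O(\beta_0/N),\qquad E\|V_i\|^2I\{i\text{ large}\}=O(\beta_0\delta/N).
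\]
Since $EV_i=0$, it follows that $\|m_i\|=O(\beta_0\delta^{1/2}/N)=O(1/N)$.

Let $\mathcal F$ be generated by the $V_iI\{i\text{ large}\}$. Put $U_i=V_i-m_i$ for small $i$, and
\[
B=\sum_{i\text{ large}}V_i\otimes V_i,\qquad v=\sum_{i\text{ large}}V_i+\sum_{i\text{ small}}m_i .
\]
Given $\mathcal F$, the $U_i$ are independent with mean zero, $\|U_i\|^2\le4\delta$, and their fourth moments sum to $O(\beta_0\delta^2)$. Moreover $E\tr B\le\beta_0\delta$. As $v$ is a sum of $n$ independent mean zero terms, $E\|v\|^2=O(\beta_0\delta)$. So Assumption \ref{a:U} holds conditionally, on an event in $\mathcal F$ whose probability tends to one. Define $A$ and $C$ as in Section \ref{s:approx}, using conditional expectations. Note that $S=v+\sum U_i$.

The sums of the $U_i$ over either sample are $O_P(1)$, so \eqref{rep} gives $\|\hC-A\|_1=O_P(1/N)$. By \eqref{mz}, $A$ is close. For self--adjoint operators, $\|f(T)-f(T')\|_2$ is at most $\|T-T'\|_2$ times the Lipschitz constant of $f$, as one sees by taking matrix entries between the two eigenbases. This constant is $O(\delta^{-2})$, so
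\[
\la S,(f(\hC)-f(A))S\ra=O_P(N^{-1}\delta^{-2})=O_P(h(N\delta)^{r-2})=o_P(h).
\]
Theorem \ref{t:approx} and \eqref{count} now show that, with probability tending to one,
\begin{equation}\label{near}
|\la S,f(\hC)S\ra-d-W|\le3h,\qquad W=\sum_{i\ne k}\la U_i,f(C)U_k\ra .
\end{equation}

\emph{The normal limit.} For small $i$, the conditional covariance of $U_i$ differs from $E\,V_i\otimes V_i$ in trace norm by
\[
O(\beta_0\delta/N+\beta_0/N^2+\|m_i\|^2)=O(\beta_0\delta/N).
\]
There are $O_P(\beta_0)$ large indices, and each contributes $O(1/N)$ to $\tr C_N$. Hence $\|C-C_N\|_1=o_P(h\delta)$, and $C$ is close.

We apply de Jong's result, conditionally on $\mathcal F$, to $\eta_i=f(C)^{1/2}U_i$. The covariance operators $\Gamma_i$ of the $\eta_i$ sum to $\Gamma=\varphi(C)$, and $0\le\Gamma\le1$. With probability tending to one, at least half of each sample is small, and then $\Gamma_i\le K\Gamma/N$ for a constant $K$. By \eqref{count},
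\[
\operatorname{var}(W\mid\mathcal F)=2\tr\Gamma^2-2\sum_i\tr\Gamma_i^2=2d(1+o_P(1)).
\]
The conditional fourth moments of the $\|\eta_i\|$ sum to at most $\beta$. So the first two sums in \eqref{dj} are at most $\beta^2$ and $\beta$. The third is $\sum|\tr\Gamma_i\Gamma_j\Gamma_k\Gamma_l|$, which is $O(\tr\Gamma^4)=O(d)$ by H\"older's inequality. Thus $(2d)^{-1/2}W$ is asymptotically standard normal, for either choice of $\tau$.

By \eqref{sand} and \eqref{near}, all limit points of $P\{(2d)^{-1/2}(\hD-d)\le x\}$ lie between $\Phi(x-3\varepsilon)$ and $\Phi(x+3\varepsilon)$, where $\Phi$ is the standard normal distribution function. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:rates}]
Let $h=\lceil\varepsilon d^{1/2}\rceil$. Since $\theta<1/2$, condition \eqref{dpoly} gives $N^{-1/4}=o(h/d)$. By \eqref{rel} and \eqref{poly}, at least $h/2$ of the differences in either sum of $\Psi_N(h)$ are of order $hd^{-\alpha-1}$. So $\Psi_N(h)$ is bounded below by a multiple of
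\[
h^{r+1}d^{-r(\alpha+1)}\asymp d^{-(r-1)/\theta},
\]
and Assumption \ref{a:gap} holds. Under \eqref{expo}, the terms with $j=0$ show that $\Psi_N(h)$ is bounded below by a multiple of $e^{-r\alpha d}$. Assumption \ref{a:gap} then follows from \eqref{dexpo}.
\end{proof}

\section{\bf Proofs of the results of Section \ref{s:lower}}

Fix an orthonormal basis $v_1,v_2,\dots$ of $L^2$. We specify measures $\nu_j$ on the real line with
\[
\int x\,d\nu_j=0,\qquad\int x^2d\nu_j=\kappa_j,\qquad\sum_j\nu_j(\mathbb R)\le1/2.
\]
Let $Z=xv_j$ with probability $\nu_j(dx)$, and $Z=0$ with the remaining probability. Taking $(1+\lambda)^{-1/2}Z$ and its negative as the two populations gives $C_P=\sum_j\kappa_jv_j\otimes v_j$. Some atoms of the $\nu_j$ will be too rare to be observed, a device which goes back to Bahadur and Savage \cite{BS}.

The statistic is scale invariant. So in \eqref{rep} we may take $V_i=w_iZ_i'$, where the $Z_i'$ are independent copies of $Z$. The weights $w_i\asymp N^{-1/2}$ are positive and constant within each sample, and $\sum w_i^2=1$. In this appendix $A=\sum_iV_i\otimes V_i$. This operator is diagonal. We write $A_j=\la v_j,Av_j\ra$ and $s_j=\la S,v_j\ra$, so that $EA_j=Es_j^2=\kappa_j$.

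\begin{proof}[\bf Proof of Theorems \ref{t:sharp}(a) and \ref{t:bounded}]
Let $\kappa_j^0$ be the given sequence in Theorem \ref{t:sharp}(a), and let $\kappa_j^0=j^{-\alpha}$ in Theorem \ref{t:bounded}. In both cases $\kappa_j^0\asymp j^{-\alpha}$.

\smallskip
\emph{The construction.} We shall choose a rapidly increasing sequence $N_m$, $m\ge m_0$. At $N=N_m$, and dropping the index $m$ where possible, put
\[
\omega=2^m,\qquad h=\lceil\omega^2\max(d^{1/2},d^{3/2}N^{-1/2})\rceil,\qquad h_0=\lfloor h(1-\Phi(1))\rfloor,
\]
\[
J_m=\{d-h_0+1,\dots,d-h_0+h\},\qquad t=\kappa^0_{d-h_0+h},\qquad q=\frac1{\omega d}.
\]
Since $d\to\infty$ and $d=o(N)$, we can require
\begin{equation}\label{sparse}
h\le d/\omega,\qquad\omega\le d^{\alpha-1},\qquad d_m\ge d_{m-1}^2,\qquad d_m^{\alpha-1}\ge d_{m-1}^\alpha .
\end{equation}
For large $m_0$ the blocks $J_m$ are disjoint. Call an index \emph{ordinary} if it lies in none of them.

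For Theorem \ref{t:sharp}(a), keep $\kappa_j=\kappa_j^0$. For Theorem \ref{t:bounded}, let $\kappa_j=\kappa_j^0$ for ordinary $j$, and
\[
\kappa_j=t+(\kappa_j^0-t)/(\omega N),\qquad j\in J_m .
\]
This sequence is strictly decreasing, and $j^\alpha\kappa_j\to1$ because $h=o(d)$.

For $j\in J_m$, the measure $\nu_j$ is the sum of two parts:
\begin{itemize}
\item a skewed part, with mass $q/3$ at $2b$ and $2q/3$ at $-b$, where $b=(t/(2q))^{1/2}$;
\item a rare part, with mass $1/(2\omega N)$ at each of $\pm(\omega N(\kappa_j-t))^{1/2}$.
\end{itemize}
For ordinary $j$, it has mass $\pi_j/2$ at each of $\pm(\kappa_j/\pi_j)^{1/2}$, where
\[
\pi_j=\sum_{m\ge m_0}q_m\min\{1,(d_m/j)^\alpha\}.
\]
The total mass is $O(2^{-m_0})$, hence at most $1/2$ for large $m_0$. The measures on earlier blocks do not depend on $N_m$. By the law of large numbers, we can therefore also require that at $N=N_m$
\begin{equation}\label{earlier}
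P\{A_j\ge\kappa_j/2\text{ for all }j\text{ in earlier blocks}\}\ge1-1/\omega .
\end{equation}

\emph{Moments.} The ordinary atoms are uniformly bounded, since $\pi_j$ exceeds a multiple of $j^{-\alpha}$. So are the skewed atoms, since $b^2\asymp\omega d^{1-\alpha}$. In Theorem \ref{t:bounded} the rare atoms are bounded too. In Theorem \ref{t:sharp}(a), the rare atoms of $J_m$ contribute to $E\|Z\|^p$ the amount
\[
(\omega N)^{r-1}\sum_{j\in J_m}(\kappa_j-t)^r=O\bigl((\omega N)^{r-1}h^{r+1}d^{-r(\alpha+1)}\bigr)=O(\omega^{3r+1}\epsilon_N),
\]
where
\[
\epsilon_N=N^{r-1}\max(d^{1/2},d^{3/2}N^{-1/2})^{r+1}d^{-r(\alpha+1)}.
\]
For $d\le N^{1/2}$ we have $\epsilon_N=(Nd^{-1/\theta})^{r-1}$. For $N^{1/2}\le d\le N$, the expression is monotone in $d$, and its endpoint values $N^{(r-1)(1-1/(2\theta))}$ and $N^{r(1-\alpha)}$ tend to zero. Since \eqref{dpoly} fails, $\epsilon_N\to0$ along a subsequence. We select the $N_m$ from it so that $\omega^{3r+2}\epsilon_N\le1$. Then $E\|Z\|^p<\infty$.

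\smallskip
\emph{The block $J_m$.} All limits below are along $N=N_m$. Put
\[
\sigma^2=6qb^4\sum_iw_i^4\asymp t^2\omega d/N .
\]
By the definition of $h$ and \eqref{sparse},
\begin{equation}\label{sig}
\sigma d/t=O(h\omega^{-3/2}),\qquad\sigma=o(t),\qquad Nq\to\infty,\qquad q\to0.
\end{equation}
Fix two indices in $J_m$. The probability that a rare atom of either is drawn is $O(1/\omega)$, so we may replace those atoms by zero. Then $(s_j/t^{1/2},(A_j-t)/\sigma)$ is a sum of independent centered terms of size $O((Nq)^{-1/2})$. The skewed part has second, third and fourth moments $2qb^2$, $2qb^3$ and $6qb^4$. By the Lindeberg theorem, the vectors for the two indices converge jointly to independent copies of a normal vector $(G,G')$ with standard marginals and correlation
\[
\varrho=3^{-1/2}\lim\frac{\sum w_i^3}{(\sum w_i^4)^{1/2}}>0.
\]
The convergence is uniform over pairs, since the skewed parts are identical. Chebyshev's inequality now gives, for every fixed $x$,
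\begin{equation}\label{blockcount}
\#\{j\in J_m:A_j>t+x\sigma\}=h(1-\Phi(x))+o_P(h).
\end{equation}
Apply the same argument to $\min(s_j^2/A_j,K)I\{A_j>t+x\sigma\}$ and let $K\to\infty$. Since $E\,G^2I\{G'>x\}=1-\Phi(x)+\varrho^2x\Phi'(x)$, we obtain
\begin{equation}\label{blocksum}
\sum_{j\in J_m}\frac{s_j^2}{A_j}I\{A_j>t+x\sigma\}\ge h\{1-\Phi(x)+\varrho^2x\Phi'(x)\}-o_P(h).
\end{equation}
The term containing $\varrho^2$ is the selection bias. Fix $1<x_1<x_2$ so close to $1$ that
\[
c_0:=\varrho^2x_2\Phi'(x_2)-(\Phi(x_2)-\Phi(1))>0,
\]
and let $t_1=t+x_1\sigma$ and $t_2=t+x_2\sigma$.

\smallskip
\emph{The other coordinates.} Call $j$ misplaced if it precedes $J_m$ and $A_j\le t_2$, or if it follows $J_m$ and $A_j>t_1$. We show that there are $o_P(h)$ misplaced indices.

Earlier blocks contain $O(d^{1/2})=o(h)$ indices. By Markov's inequality and \eqref{sparse}, the expected number of misplaced indices in later blocks is $O(d_{m+1}^{1-\alpha}/t)=O(1)$. We may also discard the indices within distance $h\omega^{-1/2}$ of $J_m$.

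For the remaining ordinary indices, use Chebyshev's inequality with $\operatorname{var}A_j=O(\kappa_j^2/(N\pi_j))$. If $d/2\le j\le2d$ and $j$ is at distance $i$ from $J_m$, then $|\kappa_j-t|$ is at least of order $it/d$, which dominates $\sigma$ by \eqref{sig}. The probability of misplacement is then $O(h^2\omega^{-3}i^{-2})$, and these probabilities sum to $o(h)$. Outside $[d/2,2d]$, we have $|\kappa_j-t|\asymp\max(\kappa_j,t)$, and the probability is $O(\min\{1,(d/j)^\alpha\}/(Nq))$. These sum to $O(\omega d^2/N)=o(h)$.

Together with \eqref{blockcount}, this shows that $A$ has
\[
d-h(\Phi(x_1)-\Phi(1))+o_P(h)
\]
eigenvalues above $t_1$. Since $\hC\le A$, with probability tending to one
\begin{equation}\label{few}
\hC\text{ has fewer than }d\text{ eigenvalues above }t_1 .
\end{equation}
Next, condition on the absolute values of all coordinates of all observations. By symmetry, the ratios $s_j^2/A_j$ with ordinary $j$ and $A_j>0$ are then independent, with mean $1$ and variance at most $2$. Those with $j\le d-h_0$ and $A_j>t_2$ therefore sum to $d-h_0+o_P(h)$. By \eqref{blocksum},
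\begin{equation}\label{T0}
T_0:=\sum_j\frac{s_j^2}{A_j}I\{A_j>t_2\}\ge d+c_0h-o_P(h).
\end{equation}

\emph{The effect of centering.} It remains to pass from $A$ to $\hC$. We first note that
\begin{equation}\label{eff}
\la S_g,(A+t)^{-1}S_g\ra=O_P(d),\qquad g=1,2.
\end{equation}
Indeed, the coordinates $j\ge d/2$ contribute at most $\sum_{j\ge d/2}\kappa_j/t=O(d)$ in expectation. Each ordinary $j<d/2$ contributes at most $1$ in expectation, by symmetry. Earlier blocks contribute $O_P(d^{1/2})$ by \eqref{earlier}.

By \eqref{rep}, \eqref{eff} and $d=o(N)$, we have $\hC+t\ge(A+t)/2$ with probability tending to one. Let $\Pi$ be the spectral projection of $A$ for $(t_2,\infty)$, and $\Lambda$ that of $\hC$ for $[0,t_1]$. Then \eqref{eff} yields
\begin{equation}\label{four}
\|A^{-1/2}\Pi S_g\|^2=O_P(d),\qquad\|\Lambda S_g\|^2=O_P(td).
\end{equation}
Put $\xi=A^{-1}\Pi S$, so that $T_0=\la S,\xi\ra=\la\xi,A\xi\ra$. On the event \eqref{few}, completing the square gives
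\[
\hD\ge\la S,\hC^{-1}(1-\Lambda)S\ra\ge2\la S,(1-\Lambda)\xi\ra-\la\xi,\hC\xi\ra\ge T_0-2|\la S,\Lambda\xi\ra| .
\]
Differentiating $e^{u\hC}\Lambda\Pi e^{-uA}$ in $u$ shows that
\[
\Lambda\Pi=\int_0^\infty e^{u\hC}\Lambda(A-\hC)\Pi e^{-uA}du .
\]
Insert the expression for $A-\hC$ from \eqref{rep}, and use $\|e^{u\hC}\Lambda\|\|\Pi e^{-uA}\|\le e^{-u(t_2-t_1)}$. By \eqref{four},
\[
\la S,\Lambda\xi\ra=O_P\Bigl(\frac{td^2}{N(t_2-t_1)}\Bigr)=O_P(d^{3/2}N^{-1/2})=o_P(h).
\]
By \eqref{T0}, $\hD\ge d+c_0h-o_P(h)$. Since $h/d^{1/2}\to\infty$, the test breaks down.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:sharp}(b)]
Since \eqref{dexpo} fails, $N^{r-1}\kappa_d^r\to0$ along a subsequence. Let $\omega=2^m$, $m\ge m_0$. Inductively choose $N=N_m$ such that
\[
(\omega N)^{r-1}\kappa_d^r\le1/\omega,\qquad N\ge\omega^2d,\qquad d>d_{m-1}',
\]
and then an integer $d'=d_m'>d$, to be specified below.

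Let $\nu_d$ have mass $1/\omega$ at $b$ and mass $1/(\omega N)$ at $-Nb$, where $b^2=\omega\kappa_d/(N+1)$. For $d<j\le d'$, let $\nu_j$ have mass $\kappa_j/(2\omega N\kappa_d)$ at each of $\pm(\omega N\kappa_d)^{1/2}$. For $j$ outside all blocks $[d_m,d_m']$, let $\nu_j$ have mass $\kappa_j/(2K)$ at each of $\pm K^{1/2}$, where $K=4\sum_j\kappa_j$.

Call the atoms of the $m$th block rare, except for the one at $b$. Since $\sum_{j>d}\kappa_j=O(\kappa_d)$, they have total mass $O(1/(\omega N))$ and contribute $O(1/\omega)$ to $E\|Z\|^p$, whatever $d'$ is. All other atoms are uniformly bounded. Hence $E\|Z\|^p<\infty$, and the total mass is at most $1/2$ for large $m_0$.

At $N=N_m$, the following hold with probability tending to one: no rare atom of the $m$th block is drawn, each sample contains a zero observation, and at least $N/(2\omega)$ observations equal $bv_d$. On this event, project the data on $v_1,\dots,v_{d'}$. The projected data lie in the span of $v_1,\dots,v_d$, and they belong to a finite set of configurations which does not depend on $d'$. For each configuration, $\hC$ has rank at most $d$. Because of the zero observations, its range contains $S$. So the statistic for the projected data is at least
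\[
s_d^2/\la v_d,\hC v_d\ra\ge s_d^2/A_d\ge cN/\omega
\]
with a constant $c>0$.

At such a configuration, the statistic is a lower semicontinuous function of the data. Indeed, the nonzero eigenvalues and their joint spectral projection vary continuously, and any further terms are nonnegative. The part of an observation removed by the projection has expected squared norm $\sum_{j>d'}\kappa_j$. We can thus choose $d'$ so large that $\hD\ge cN/(2\omega)$ with probability tending to one as $m\to\infty$. Since $N/\omega\ge\omega d$, the test breaks down.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27 (1956), 1115--1122.

\bibitem{B} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BEKYY} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19 (2014), no. 33.

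\bibitem{C} C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

\bibitem{D} E.~B. Davies. \emph{Spectral Theory and Differential Operators}. Cambridge University Press, 1995.

\bibitem{dA} A. de Acosta. Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. \emph{Ann. Probab.} 9 (1981), 157--161.

\bibitem{dJ} P. de Jong. A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75 (1987), 261--277.

\bibitem{FHKS} S. Fremdt, L. Horv\'ath, P. Kokoszka and J.~G. Steinebach. Functional data analysis with increasing number of projections. \emph{J. Multivariate Anal.} 124 (2014), 313--332. Numbering refers to arXiv:1302.6102.

\bibitem{HK} L. Horv\'ath and P. Kokoszka. \emph{Inference for Functional Data with Applications}. Springer, 2012.

\bibitem{J} M. Jirak. Optimal eigen expansions and uniform bounds. \emph{Probab. Theory Related Fields} 166 (2016), 753--799.

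\bibitem{JW} M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. \emph{Adv. Math.} 412 (2023), 108808.

\bibitem{L} J. L\"auter. Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \emph{Biometrics} 52 (1996), 964--970.

\bibitem{LPZ} Y. Li, G. Pan and W. Zhou. When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903, 2026.

\bibitem{PZ} G. Pan and W. Zhou. Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \emph{Ann. Appl. Probab.} 21 (2011), 1860--1910.

\bibitem{TJ} N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ $(1\le p<\infty)$. \emph{Studia Math.} 50 (1974), 163--182.

\end{thebibliography}

\end{document}
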